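# Degrees of Undecidability of Boundary Filling in Cubical Type Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kan solving is the problem of building a cube with a given boundary from the cells of a finite context. Doré, Cavallo and Mörtberg proved that over some contexts it is undecidable for two-dimensional goals. We determine exactly which sequences of Turing degrees arise as the dimension of the goal varies. For every uniformly recursively enumerable sequence of sets $A_2,A_3,\dots$ we construct one context, with cells of dimension at most four, over which Kan solving in dimension $n\ge2$ is Turing equivalent to $A_2\oplus\dots\oplus A_n$, uniformly in $n$. No other sequences of degrees occur. In particular, a context can be decidable in each dimension without being decidable, and its degree can rise at every dimension. The proof rests on a completeness theorem: a boundary problem has a Kan solution exactly when its topological realisation has a continuous solution. The results concern the single-type language of Doré, Cavallo and Mörtberg, and hold for each of its four contortion theories.

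## 1. Introduction

In cubical type theory [CCHM18, AFH18], a proof of an iterated equality is a cube, and many routine goals ask for a cube with prescribed faces. Doré, Cavallo and Mörtberg [DCM26] introduced a small language for such goals. A *context* $\Gamma$ declares finitely many cubes in a single type. Further cubes are obtained by *contortion*, which reparameterises a declared cube, and by *Kan filling*, which completes an open box. *Kan solving* asks whether these operations produce a cube with a given boundary. The language has four versions, according to whether contortions are cartesian, disjunctive, Dedekind or De Morgan.

The main theorem of [DCM26, §3.2] says that Kan solving is undecidable in all four versions. Its proof turns a group presentation into a context and an equation between words into the boundary of a square. A group with unsolvable word problem then gives a context whose two-dimensional goals are undecidable.

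Goals of higher dimension carry further information. For instance, a point and a square with constant boundary describe the 2-sphere. The associated group is trivial, but the Hopf map yields a four-dimensional goal with no solution. Write $\mathrm{Kan}_n(\Gamma)$ for Kan solving over $\Gamma$ restricted to $n$-dimensional goals. If $\mathrm{Kan}_2(\Gamma)$ is decidable, must $\mathrm{Kan}_n(\Gamma)$ be? If each $\mathrm{Kan}_n(\Gamma)$ is decidable, is there one procedure for all $n$? Since $\Gamma$ is finite, must the difficulty eventually stop growing?

All three answers are negative. The problems $\mathrm{Kan}_n(\Gamma)$ are recursively enumerable (r.e.) uniformly in $n$, and each reduces to the next. We prove that for $n\ge2$ these are the only restrictions on their degrees. Given any uniformly r.e. sequence $(A_n)_{n\ge2}$, we construct a context $\Gamma$ with
$$\mathrm{Kan}_n(\Gamma)\ \equiv_T\ A_2\oplus\dots\oplus A_n\qquad\text{for all }n\ge2,$$
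where $\equiv_T$ is Turing equivalence and $\oplus$ is disjoint union. The theorem of [DCM26] follows by taking $A_2$ to be undecidable.

Undecidability can be proved by analysing one family of goals. To obtain an exact degree we must control *every* goal over the context, and most of the paper is devoted to this.

**Contributions:** For each of the four contortion theories, we

- interpret the language in topological spaces (§2),
- prove that Kan filling is complete for this interpretation, which identifies $\mathrm{Kan}_n(\Gamma)$, up to Turing equivalence, with the null-homotopy problem for spheres of dimension less than $n$ (§3), and
- realise every possible sequence of degrees by a cartesian context with cells of dimension at most four (§4, Theorem 4.7).

## 2. Filling cubes in syntax and in spaces

We first recall the language of [DCM26, §2], phrased in terms of presheaves.

### 2.1. Contorted cells and Kan cells

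A *dimension context* $\Psi$ is a finite list of variables. An *atom* is a variable or an endpoint $e\in\{0,1\}$, and a *substitution* assigns atoms to variables. A *cubical set* is a presheaf on dimension contexts and substitutions. We write $I^\Psi$ for the representable on $\Psi$ and $I$ for the representable on one variable.

A *constraint* $r=e$, with $r$ an atom, determines a subobject of $I^\Psi$. This is a facet if $r$ is a variable. It is all of $I^\Psi$ if $r$ is $e$, in which case the constraint is *true*. Otherwise it is empty.

**Definition 2.1.** Let $Y$ be a cubical set. A **boundary** $\phi$ in $Y$ over $\Psi$ is a finite list of constraints, with union $D_\phi\subseteq I^\Psi$, together with a map $D_\phi\to Y$. Equivalently, it is a list of entries $(r=e\mapsto t)$ that agree on overlaps.

An **open box** over $\Psi$ consists of a source endpoint $e$, a finite list of constraints with union $D$, and a map
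$$(D\times I)\cup(I^\Psi\times\{e\})\to Y.$$
It is **trivial** if one of its constraints is true. Under substitution, open boxes form a cubical set $B(Y)$.

**Definition 2.2.** A **filling structure** on $Y$ is a map $B(Y)\times I\to Y$ such that, for each box over $\Psi$, the induced map $I^\Psi\times I\to Y$ extends the box.

For a box with source $e$, sides $j.[\phi]$ and base $u$, the value at an atom $r$ is written $\mathsf{fill}^{e\to r}\,j.[\phi]\,u$. By naturality, the extension condition amounts to the equations
$$\mathsf{fill}^{e\to e}\,j.[\phi]\,u=u,\qquad \mathsf{fill}^{e\to r}\,j.[\phi]\,u=t[j\mapsto r]\ \text{ if }(e'=e'\mapsto t)\in\phi. \tag{1}$$

A *contortion theory* supplies a cubical set $J$ of dimension terms. In the cartesian theory $J=I$. In the disjunctive, Dedekind and De Morgan theories, $J(\Psi)$ is respectively the free bounded join-semilattice, bounded distributive lattice or De Morgan algebra on $\Psi$. We fix any one of these theories.

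A *context* $\Gamma$ is a finite list of declarations $a(\Psi):[\phi]$, where $\phi$ is a boundary made of contorted cells over the earlier declarations. A *contorted cell* is an expression $a(\psi)$, where $\psi$ assigns a dimension term to each variable of $\Psi$. If $\phi$ contains $(r=e\mapsto t)$ and $\psi$ sends $r$ to $e$, then $a(\psi)$ is identified with the result of applying $\psi$ to $t$. The cubical set $C_\Gamma$ of contorted cells is thus built by pushouts, each attaching a copy of $J^\Psi$ along a union of its faces. A context is *cartesian* if all its dimension terms are atoms, and it then makes sense in all four theories.

The *Kan cells* are generated from the contorted cells by $\mathsf{fill}$, subject to (1). Substitutions act on Kan cells, but general contortions do not. In other words, the Kan cells form the initial cubical set $K_\Gamma$ with a filling structure and a map from $C_\Gamma$.

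**Problem 2.3.** Given a boundary $\phi$ in $K_\Gamma$ over $n$ variables, $\mathrm{Kan}_n(\Gamma)$ asks whether some Kan cell extends $\phi$. The problem $\mathrm{Kan}(\Gamma)$ is the same question with $n$ part of the input. Instances are given with a derivation of their well-formedness.

We call a family of Turing reductions *uniform* if a single oracle machine performs all of them, given the index as an additional input.

### 2.2. Realising contexts

**Definition 2.4.** The **realisation** $|\Gamma|$ is the space built by the same pushouts as $C_\Gamma$, with $[0,1]^\Psi$ in place of $J^\Psi$. Join, meet and reversal are read as $\max$, $\min$ and $x\mapsto1-x$.

This space has the homotopy type of a finite complex. For a space $M$, let $\mathrm{Sing}\,M$ be the cubical set of continuous maps $[0,1]^\Psi\to M$. By construction there is a map $C_\Gamma\to\mathrm{Sing}|\Gamma|$.

**Lemma 2.5.** *The cubical set $\mathrm{Sing}\,M$ has a filling structure, natural in $M$.*

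*Proof.* Consider a box with source $0$ and constraints $r_1=e_1,\dots,r_k=e_k$. For $(x,y)\in[0,1]^\Psi\times[0,1]$ put
$$\delta=\min\bigl(1,|r_1(x)-e_1|,\dots,|r_k(x)-e_k|\bigr),\qquad \varepsilon=\min(\delta,y/3).$$
Let $\theta_\varepsilon\colon[0,1]\to[0,1]$ be $0$ on $[0,\varepsilon]$, $1$ on $[1-\varepsilon,1]$, and linear in between. Applying it to every coordinate of $x$, define
$$\rho(x,y)=\bigl(\theta_\varepsilon(x),\ \max(0,y-3\delta)\bigr).$$

If $y>3\delta$, then $\varepsilon=\delta<1/3$, and $\theta_\varepsilon(x)$ satisfies a constraint attaining the minimum. So $\rho$ takes values in the domain of the box. On that domain $\delta=0$ or $y=0$, and $\rho$ is the identity. We fill the box by precomposing it with $\rho$.

The function $\delta$ is compatible with substitution. So is $\theta_\varepsilon$, which fixes the endpoints and treats all coordinates alike. The fillers are therefore natural. For source $1$, reflect $y$. ∎

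Initiality now gives a map $[\![-]\!]\colon K_\Gamma\to\mathrm{Sing}|\Gamma|$. It sends a boundary $\phi$ to a continuous map $[\![\phi]\!]\colon|D_\phi|\to|\Gamma|$, where $|D_\phi|$ is the corresponding union of faces of $[0,1]^\Psi$.

## 3. Completeness of Kan filling

We show that $[\![-]\!]$ is a weak equivalence, first simplicially and then in a cubical sense that controls boundary problems.

### 3.1. Triangulating Kan cells

Regard $\Delta^m$ as $\{1\ge x_1\ge\dots\ge x_m\ge0\}\subseteq[0,1]^m$. In these coordinates every simplicial operator is a substitution. A cubical set $Y$ therefore has an underlying simplicial set $TY$, whose $m$-simplices are the $m$-cubes of $Y$. This description of triangulation is due to Barton; see [ACCRS24, §6.1]. The functor $T$ preserves limits and colimits, and $TI=\Delta^1$. Restricting cubes to simplices turns a map $Y\to\mathrm{Sing}\,M$ into a map $|TY|\to M$.

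**Lemma 3.1.** *The map $|TC_\Gamma|\to|\Gamma|$ is a weak equivalence.*

*Proof.* The simplicial set $TJ$ is contractible. This is clear when $J=I$. Otherwise, join gives a homotopy $J\times I\to J$ from the identity to the constant $1$. Hence $|T(J^\Psi)|\to[0,1]^\Psi$ is a weak equivalence.

In both $J^\Psi$ and $[0,1]^\Psi$, two faces of any codimension are disjoint if their defining constraints conflict, and otherwise meet in the face defined by all these constraints. By the gluing lemma and induction on the number of faces, the comparison map is a weak equivalence on every union of faces. Applying the gluing lemma once for each declaration proves the claim. ∎

**Lemma 3.2.** *The map $TC_\Gamma\to TK_\Gamma$ is a weak equivalence.*

*Proof.* We construct $K_\Gamma$ as an increasing union of cubical sets $K_m$, with operations $B(K_m)\times I\to K_{m+1}$ satisfying (1). Start with $K_0=C_\Gamma$.

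Let $S_m\subseteq B(K_m)$ be the subobject consisting of the trivial boxes and, if $m>0$, the boxes in $K_{m-1}$. Use a superscript $e$ for the summand of boxes with source $e$. There are maps
$$(S_m^e\times I)\cup(B^e(K_m)\times\{e\})\longrightarrow K_m\qquad(e=0,1),$$
given by the operation of the previous stage and by (1). These prescriptions agree on overlaps, since the previous operation satisfies (1). Define $K_{m+1}$ by attaching $B^e(K_m)\times I$ along these two maps.

Every box in $\bigcup_mK_m$ lies in some stage, so the union has a filling structure. A map from $C_\Gamma$ to a cubical set with a filling structure extends uniquely over each stage, compatibly with filling. The union is therefore $K_\Gamma$.

After applying $T$, each attachment is a pushout of the pushout product of a monomorphism with $\{e\}\to\Delta^1$. Such maps are anodyne, and so is their countable composite. ∎

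### 3.2. Returning from simplices to cubes

Let $UY$ be the *classical* cubical set underlying $Y$, which retains only faces and degeneracies. We use the following theorem [Cis06, §8.4; Jar06]. Classical cubical sets have a model structure whose cofibrations are the monomorphisms and whose fibrant objects are those in which all standard open boxes can be filled. Geometric realisation is a left Quillen equivalence from this model structure to spaces.

If $Y$ has a filling structure, then $UY$ is fibrant. The filling structure also allows us to compare the two realisations of $Y$.

**Lemma 3.3.** *Let $Y$ have a filling structure, and let $f\colon Y\to\mathrm{Sing}\,M$ be a map. If $|TY|\to M$ is a weak equivalence, then so is $|UY|\to M$.*

*Proof.* Consider the path object $Y^I$, given by $Y^I(\Psi)=Y(\Psi,k)$. The inclusion $Y\to Y^I$ of constant paths has the retraction $p\mapsto p(0)$. The formula
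$$(p,r)\longmapsto\mathsf{fill}^{0\to k}\,j.[\,r=0\mapsto p(0)\mid r=1\mapsto p(j)\,]\ p(0)$$
defines a map $Y^I\times I\to Y^I$. Its value is the constant path at $p(0)$ when $r=0$, and $p$ when $r=1$. So $Y\to Y^I$ is a homotopy equivalence with respect to $I$. A box in $Y^I$ is a box in $Y$ with one more variable, so $Y^I$ again has a filling structure. By iteration, each $Y\to Y^{I^n}$ is a homotopy equivalence.

Both $|T-|$ and $|U-|$ preserve homotopies. For $T$, this holds because it preserves products. For $U$, use the natural map $|UY|\times[0,1]\to|U(Y\times I)|$ that pairs a cube with a fresh last coordinate.

Let $Q_{m,n}$ be the set of $(m+n)$-cubes of $Y$, regarded as simplicial in $m$ and classically cubical in $n$. Let $\|Q\|$ be its realisation, with cells $\Delta^m\times[0,1]^n$. The projections of $I^m\times I^n$ induce maps
$$|TY|\longrightarrow\|Q\|\longleftarrow|UY|.$$
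For fixed $n$ the first comes from $TY\to T(Y^{I^n})$, and for fixed $m$ the second comes from $UY\to U(Y^{I^m})$. These are weak equivalences. Both indexing categories are elegant Reedy categories, so the diagrams are Reedy cofibrant [BR13] and realisation preserves these levelwise weak equivalences. Both displayed maps are therefore weak equivalences.

Finally, restricting $f(q)$ to $\Delta^m\times[0,1]^n$, for $q\in Q_{m,n}$, defines a map $\|Q\|\to M$ compatible with both maps to $M$. The claim follows by two-out-of-three. ∎

**Theorem 3.4 (Completeness).** *Let $\Gamma$ be a context.*

1. *A boundary $\phi$ in $K_\Gamma$ over $\Psi$ has a Kan solution if and only if $[\![\phi]\!]$ extends to a continuous map $[0,1]^\Psi\to|\Gamma|$.*
2. *Every continuous map $\partial[0,1]^n\to|\Gamma|$ is homotopic to $[\![\phi]\!]$ for some boundary $\phi$ in $K_\Gamma$.*

*Proof.* By Lemmas 3.1–3.3, $|UK_\Gamma|\to|\Gamma|$ is a weak equivalence. Since $UK_\Gamma$ is fibrant, realisation gives a bijection of homotopy classes
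$$[D,UK_\Gamma]\cong[\,|D|,|\Gamma|\,]$$
for every classical cubical set $D$. Boundaries correspond to maps to $UK_\Gamma$ from unions of faces of a standard classical cube, since both are compatible families of cells on those faces. This proves (2).

In (1), a Kan solution realises to a continuous one. Conversely, suppose that $g$ extends $[\![\phi]\!]$. Choose a Kan cell $t$ with $[\![t]\!]\simeq g$. By injectivity on homotopy classes, the restriction of $t$ to the domain of $\phi$ is homotopic to $\phi$. The homotopy extension property for maps into a fibrant object then gives a cell whose restriction is exactly $\phi$. ∎

**Corollary 3.5.** *If a boundary problem posed in one contortion theory has a Kan solution in a larger one, then it has a Kan solution in the original theory.*

*Proof.* Enlarging the theory changes neither $|\Gamma|$ nor $[\![\phi]\!]$. ∎

### 3.3. Kan solving as a null-homotopy problem

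For a finite simplicial complex $L$, let $\mathrm{Null}_m(L)$ be the problem of deciding whether a simplicial map to $L$ from an iterated barycentric subdivision of $\partial[0,1]^{m+1}$ is null-homotopic. For connected $L$, the problem $\mathrm{Null}_1(L)$ is equivalent to the word problem of $\pi_1L$.

**Proposition 3.6.** *Let $L$ be a finite simplicial complex homotopy equivalent to $|\Gamma|$. Then $\mathrm{Kan}_0(\Gamma)$ and $\mathrm{Kan}_1(\Gamma)$ are decidable, and uniformly in $n\ge2$,*
$$\mathrm{Kan}_n(\Gamma)\equiv_T\mathrm{Null}_1(L)\oplus\dots\oplus\mathrm{Null}_{n-1}(L).$$

*Proof.* Fix a homotopy equivalence $h\colon|\Gamma|\to L$. Contortions are rational piecewise linear maps. Using relative simplicial approximation and homotopy extension, one declaration at a time, we may therefore take $h$ to be rational piecewise linear on each declared cube. This is a finite amount of data.

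For a Kan cell $t$, recursion with the formula of Lemma 2.5 computes a semialgebraic definition of $h[\![t]\!]$ over $\mathbb Q$. The star condition for simplicial approximation is a sentence about real closed fields, hence decidable. By subdividing until it holds, we can compute simplicial approximations to the realisations of boundaries.

Now let $\phi$ be an $n$-dimensional goal, and apply Theorem 3.4(1).

- If $D_\phi$ is empty, the goal is solvable exactly when $L$ is nonempty.
- If $D_\phi$ is the whole cube, the goal is solvable.
- If $D_\phi$ contains some facet but not its opposite, then $|D_\phi|$ deformation retracts onto that facet. It is then a retract of the cube, and the goal is solvable.
- Otherwise, $|D_\phi|=\partial[0,1]^{m+1}\times[0,1]^{n-m-1}$ for some $0\le m<n$, up to the order of coordinates. The goal is solvable exactly when the restriction of $h[\![\phi]\!]$ to $\partial[0,1]^{m+1}\times\{0\}$ is null-homotopic.

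For $m=0$ the last test compares components of $L$. For $m\ge1$ it is an instance of $\mathrm{Null}_m(L)$.

Conversely, let $f$ be an instance of $\mathrm{Null}_m(L)$ with $m<n$. Search for a boundary $\phi$ with domain $\partial I^{m+1}$, together with a simplicial homotopy, on some subdivision, from $f$ to an approximation of $h[\![\phi]\!]$. The search ends by Theorem 3.4(2). After adding unused variables, $\phi$ is an instance of $\mathrm{Kan}_n(\Gamma)$ with the same answer as $f$. ∎

**Lemma 3.7.** *Every finite simplicial complex $L$ is homeomorphic to $|\Gamma|$ for a cartesian context whose cells have dimension at most $\dim L$.*

*Proof.* For each pair of nonempty simplices $\sigma\subseteq\tau$, declare a cell $c_{\sigma,\tau}$ with variables $\tau\setminus\sigma$, in order of dimension. Its face $v=0$ is $c_{\sigma,\tau\setminus\{v\}}$ and its face $v=1$ is $c_{\sigma\cup\{v\},\tau}$. The realisation is the set of points of $[0,1]^{\mathrm{Vert}(L)}$ whose support is a simplex and whose largest coordinate is $1$. Radial projection identifies this set with $L$. ∎

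## 4. Degrees of undecidability of Kan solving

It remains to build a finite complex with prescribed null-homotopy problems. For a subgroup $H$ and an element $t$ of a finitely generated group, put
$$H_l=\langle\,t^jHt^{-j}:0\le j\le l\,\rangle,$$
and let $\mathrm{Mem}(H_l)$ be the set of words representing elements of $H_l$. We first encode a sequence of r.e. sets in the chain $H_0\le H_1\le\cdots$. We then construct one complex in which $H_l$ appears in $\pi_{l+2}$ for every $l$.

We rely on three published results.

**(A)** Every r.e. Turing degree is the degree of the word problem of a finitely presented group [Fri62, Cla64, Boo66].

**(B)** Every finitely generated group $G_0$ with solvable word problem embeds in a finitely presented group $G_1$ with solvable word problem, so that word length in $G_0$ is at most a constant times word length in $G_1$. This is [BORS02, Theorem 1.1], applied with a computable superadditive time bound. By a bounded search, one can then decide whether a word of $G_1$ lies in $G_0$ and, if so, rewrite it in the generators of $G_0$.

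**(C)** Given a finite simply connected simplicial complex and $m\ge2$, one can compute the isomorphism type of its $m$-th homotopy group [Bro57]. It is therefore decidable whether a simplicial $m$-sphere $f$ in such a complex is null-homotopic. Indeed, attaching a cell along $f$ replaces $\pi_m$ by $\pi_m/\langle f\rangle$, and a finitely generated abelian group is not isomorphic to a proper quotient of itself.

### 4.1. Encoding sets as subgroups

The following construction is a variant of Hall's centre-by-metabelian groups [Hal54].

**Proposition 4.1.** *There are a finitely presented group $G_1$ with solvable word problem and an element $t\in G_1$ with the following property. For every r.e. set $W\subseteq\mathbb N^2$ there is a finitely generated $H\le G_1$ such that, uniformly in $l$,*
$$\mathrm{Mem}(H_l)\equiv_T\{(c,m)\in W:c\le l\}.$$

*Proof.* Let $W_1,W_2,\dots$ be an effective list of the r.e. subsets of $\mathbb N^2$, each enumerated with at most one pair at each step $k\ge1$. Let $C$ be free abelian on symbols $e_{c,m}$ for $(c,m)\in\mathbb N^2$. Define computable functions $y,z\colon\mathbb Z^3\to C$ by
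$$y(m,c,0)=e_{c,m}\quad(m,c\ge0),\qquad z(k,c,d)=e_{c,m}\quad\text{if }k,d\ge1\text{ and }W_d\text{ lists }(c,m)\text{ at step }k,$$
with all other values zero.

Let $V$ be free abelian on symbols $u_p,w_p$ for $p\in\mathbb Z^3$. Define a bilinear map $\beta\colon V\times V\to C$ by
$$\beta(u_p,u_q)=z(q-p),\qquad\beta(u_p,w_q)=y(q-p),\qquad\beta(w_p,-)=0.$$
The product $(\xi,\gamma)(\xi',\gamma')=(\xi+\xi',\gamma+\gamma'+\beta(\xi,\xi'))$ makes $N=V\times C$ a group. The commutator of $(\xi,0)$ and $(\xi',0)$ is $\beta(\xi,\xi')-\beta(\xi',\xi)\in C$.

The group $\mathbb Z^3$ acts on $N$ by translating the indices in $V$ and fixing $C$. Put $G_0=N\rtimes\mathbb Z^3$, and let $s,t$ be the first two basis elements of $\mathbb Z^3$. The commutators of $u_0$ with the $w_q$ generate $C$, so $G_0$ is generated by $u_0$, $w_0$ and $\mathbb Z^3$. Its normal forms are computable, so its word problem is solvable. Let $G_1\ge G_0$ be given by (B). It suffices to study membership within $G_0$.

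For $W=W_d$, take $H=\langle s,u_{(0,0,0)},u_{(0,0,d)}\rangle$. Then $H_l=N_l\rtimes\langle s\rangle$, where $N_l$ is generated by the $u_p$ with $p\in\mathbb Z\times\{0,\dots,l\}\times\{0,d\}$. Let $V_l\le V$ be spanned by these $u_p$, and let $C_l\le C$ be spanned by the $e_{c,m}$ with $(c,m)\in W$ and $c\le l$.

Since $\beta(V_l,V_l)\subseteq C_l$, we have $N_l\subseteq V_l\times C_l$. If $(c,m)$ is listed at step $k$, the commutator of $u_{(0,0,0)}$ and $u_{(k,c,d)}$ is $e_{c,m}$. Hence $C_l\subseteq N_l$, and so $N_l=V_l\times C_l$.

Membership in $H_l$ can thus be read from a normal form, using finitely many queries about pairs $(c,m)$ with $c\le l$. Conversely, such a pair lies in $W$ exactly when the commutator of $u_0$ and $w_{(m,c,0)}$ lies in $H_l$. ∎

### 4.2. Encoding subgroups in a complex

We write $[-,-]$ for the Samelson product, transported along $\pi_{d+1}M\cong\pi_d\Omega M$. It agrees with the Whitehead product up to sign [Whi78, Ch. X].

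Let $P=S^2\times S^2$, with standard generators $a,b\in\pi_2P$. For a class $y$ of dimension at least two in a space containing $P$, abbreviate $[a,y]$ to $ay$ and $[b,y]$ to $by$. These operations are additive and raise dimension by one. Since $[a,b]=0$, the Jacobi identity gives
$$aby=-bay. \tag{2}$$

If a space retracts onto $P$, we identify the homotopy groups of the homotopy fibre of the retraction with the kernel of the induced map to $\pi_*P$.

**Lemma 4.2.** *Let $E$ be a wedge of spheres of dimension at least two, with inclusions $y_\lambda$. The classes $a^ib^jy_\lambda$, for $i,j\ge0$, define a weak equivalence from a wedge of spheres to the homotopy fibre of the collapse $P\vee E\to P$.*

*Proof.* The Pontryagin algebra $\mathcal U=H_*(\Omega P)$ is $\mathbb Z\langle a,b\rangle/(ab+ba)$, with basis $a^ib^j$. By the Adams–Hilton model [AH56], $H_*(\Omega(P\vee E))$ is the free product of $\mathcal U$ with the tensor algebra $\mathsf T(\mathcal Y)$, where $\mathcal Y$ is free on the $y_\lambda$.

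Left multiplication by $a$ and $b$ on $\mathcal U\otimes\mathcal Y$ extends to two anticommuting derivations of $\mathsf T(\mathcal U\otimes\mathcal Y)$. The resulting smash product algebra $\mathsf T(\mathcal U\otimes\mathcal Y)\otimes\mathcal U$ has the universal property of that free product. Under this identification, $a^ib^j\otimes y_\lambda$ is an iterated graded commutator. By Samelson's theorem [Whi78, Ch. X], it is, up to sign, the Hurewicz image of $a^ib^jy_\lambda$ in the loop space.

Let $\widehat E\to P\vee E$ be the map from the wedge in the statement. By the Bott–Samelson theorem, $H_*(\Omega\widehat E)=\mathsf T(\mathcal U\otimes\mathcal Y)$. Multiplication $\Omega\widehat E\times\Omega P\to\Omega(P\vee E)$ is therefore a homology isomorphism between connected simple spaces, and hence a weak equivalence. As $\widehat E\to P$ is null-homotopic, $\pi_*\widehat E$ maps isomorphically onto the kernel of $\pi_*(P\vee E)\to\pi_*P$. ∎

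Fix a finitely presented group $G$, an element $t$, and a subgroup $H$ with a finite generating set.

**Definition 4.3.** Start with the wedge of the presentation complex of $G$, the space $P$, and a 2-sphere with class $x$. Writing a dot for the action of $\pi_1$, form $X=X(G,H,t)$ by attaching

- 3-cells along $\sigma\cdot a-a$ and $\sigma\cdot b-b$, for each generator $\sigma$ of $G$,
- a 3-cell along $h\cdot x-x$, for each generator $h$ of $H$, and
- one 4-cell along $[a,x]-[b,t\cdot x]$.

Each attaching map is based and is formed within the wedge of the 1-skeleton and the 2-spheres it names.

The complex $X$ is finite and four-dimensional, and $\pi_1X=G$. For algorithmic purposes we take the attaching maps to be simplicial and use simplicial mapping cones [Hat02, §2.C]. Then $X$ is a finite simplicial complex in which the subcomplexes of the above cell structure are simplicial subcomplexes.

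Intuitively, the last cell exchanges an $a$ for a $b$ at the cost of a translation by $t$. In $a^lx$ this can be done at most $l$ times, which is why $H_l$ will appear.

The cellular 1-skeleton of the universal cover $\widetilde X$ is the Cayley graph of $G$. Let $Z$ be obtained by collapsing it to a point. Its inclusion in $\widetilde X$ is null-homotopic, so $\widetilde X\to Z$ has a left homotopy inverse. Consequently
$$\pi_mX\longrightarrow\pi_mZ\quad\text{is injective for }m\ge2. \tag{3}$$

Besides the base point, $Z$ has the following cells for each $g\in G$:

- 2-spheres $a_g,b_g,x_g$, and a 2-sphere $k_{g,\varrho}$ for each relator $\varrho$;
- 3-cells along $a_{g\sigma}-a_g$, $\ b_{g\sigma}-b_g$ and $x_{gh}-x_g$;
- 4-cells along $[a_g,b_g]$ and $[a_g,x_g]-[b_g,x_{gt}]$.

For $R\in\mathbb N\cup\{\infty\}$, let $Z_R$ consist of the cells for which all the displayed group subscripts have word length at most $R$. For finite $R$ this is a finite simply connected complex, and these complexes exhaust $Z_\infty=Z$.

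We describe $Z_R$ using a graph $\Lambda_R$. Its vertices are the triples $(i,j,y)$, where $i,j\ge0$ and $y$ is one of the spheres $x_g$ or $k_{g,\varrho}$ of $Z_R$. The *level* of such a vertex is $i+j$. For all $i,j\ge0$, the cells of $Z_R$ attached along $x_{gh}-x_g$ and $[a_g,x_g]-[b_g,x_{gt}]$ contribute, respectively, the edges
$$(i,j,x_g)\sim(i,j,x_{gh}),\qquad(i+1,j,x_g)\sim(i,j+1,x_{gt}). \tag{4}$$

Edges preserve the level, and the vertices $(i,j,k_{g,\varrho})$ are isolated. At level $l$,
$$(i,j,x_g)\text{ and }(i',j',x_{g'})\text{ are connected in }\Lambda_\infty\iff gt^{-j}H_l=g't^{-j'}H_l. \tag{5}$$
Indeed, both kinds of edge preserve the coset $gt^{-j}H_l$. Conversely, edges of the second kind connect $(i,j,x_g)$ to $(l,0,x_{gt^{-j}})$. Together with one edge of the first kind, they connect $(l,0,x_g)$ to $(l,0,x_{gt^jht^{-j}})$ for each $0\le j\le l$.

Regard $P$ as the subcomplex of $Z$ at $g=1$. To a vertex of $\Lambda_R$ we assign the class
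$$v(i,j,y)=(-1)^{j(j-1)/2}\,a^ib^jy\in\pi_{i+j+2}Z_R.$$

**Lemma 4.4.** *There is a retraction $Z\to P$ such that the homotopy fibres $F_R$ of its restrictions to the $Z_R$ have the following properties.*

1. *Each $F_R$ is weakly equivalent to a simply connected wedge of spheres.*
2. *The vertex classes lie in $\pi_*F_R$, and connected vertices of $\Lambda_R$ have equal classes.*
3. *There are exact sequences of graded free abelian groups, natural in $R$,*
$$0\to\mathbb Z[\pi_0\Lambda_R]\to\widetilde H_*(F_R)\to\mathcal N_R\to0,$$
*where the first map takes a vertex to the Hurewicz image of its class. The map $\mathcal N_R\to\mathcal N_\infty$ is injective with free cokernel.*

*Proof.* Choose a spanning tree of the Cayley graph in which the paths from $1$ are geodesics. It restricts to a spanning tree of every ball about $1$. Consider the union of $P$, all spheres $a_g,b_g$, and the 3-cells joining them along the edges of this tree. This subcomplex deformation retracts onto $P$, as does its intersection with each $Z_R$. Pushing out along one such retraction replaces the $Z_R$ by homotopy equivalent complexes, compatibly with their inclusions. We keep their names.

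Now $Z_R$ is the mapping cone of a map $E'_R\to P\vee E_R$. Here $E_R$ is the wedge of the spheres $x_g$ and $k_{g,\varrho}$, and $E'_R$ is the wedge of the boundaries of the remaining 3- and 4-cells. Every $a_g$ has become $a$ and every $b_g$ has become $b$, so each attaching class is one of
$$0,\qquad x_{gh}-x_g,\qquad ax_g-bx_{gt}.$$
The collapse $P\vee E_\infty\to P$ kills these classes, so it extends to a retraction $Z\to P$.

Write $Z_R$ as the pushout of
$$P\vee\mathrm{Cone}(E'_R)\longleftarrow P\vee E'_R\longrightarrow P\vee E_R.$$
Pulling back the path fibration of $P$ gives a homotopy pushout of fibres [Mat76], naturally in $R$. The fibre of the left-hand space is contractible. Hence $F_R$ is the homotopy cofibre of the map $f_R$ between the other two fibres.

The map $P\vee E'_R\to P$ is homotopic to the collapse, so Lemma 4.2 describes both of these fibres as wedges of spheres. In the target of $f_R$ we may take the spheres to be the $v(i,j,y)$. By naturality of brackets, $f_R$ sends each sphere of its source to $a^ib^j$ applied to an attaching class. By (2),
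$$a^ib^j(ax_g-bx_{gt})=(-1)^{j(j+1)/2}\bigl(v(i+1,j,x_g)-v(i,j+1,x_{gt})\bigr).$$
Thus $f_R$ sends each sphere either to zero or, up to sign, to the difference of the ends of an edge in (4), and every edge arises this way. This proves (2).

To form the cofibre, first attach the cells belonging to a spanning forest of $\Lambda_R$. The result is equivalent to a wedge with one sphere for each component. All remaining attaching maps are null-homotopic in it, which proves (1).

Let $\partial_R$ be the map induced by $f_R$ on reduced homology. Its cokernel is $\mathbb Z[\pi_0\Lambda_R]$. The long exact sequence of the cofibre gives the sequence in (3), with $\mathcal N_R=\ker\partial_R$ shifted up by one degree. The source of $\partial_R$ is spanned by a subset of the basis of the source of $\partial_\infty$, and $\ker\partial_R$ is its intersection with $\ker\partial_\infty$. So $\mathcal N_\infty/\mathcal N_R$ embeds in a free abelian group and is itself free. ∎

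### 4.3. Deciding null-homotopy with an oracle

A sphere in $Z_R$ may become null-homotopic only in a much larger subcomplex. The next lemma bounds that subcomplex for all classes in $\pi_m$, including torsion classes, using only the levels up to $m-2$.

**Lemma 4.5.** *Let $m\ge2$ and $R\le R'<\infty$. Suppose that any two vertices of $\Lambda_R$ of level at most $m-2$ that are connected in $\Lambda_\infty$ are connected in $\Lambda_{R'}$. Then every $\alpha\in\pi_mZ_R$ that vanishes in $Z$ vanishes in $Z_{R'}$.*

*Proof.* The class $\alpha$ maps to zero in $P$. It therefore lies in $\pi_mF_R$, and it vanishes in $F_\infty$.

Choose one vertex class for each component of $\Lambda_R$. Choose also spheres in $F_R$ whose Hurewicz images project to a homogeneous basis of $\mathcal N_R$; these exist by Lemma 4.4(1). Together the chosen spheres define a homology isomorphism, and hence a weak equivalence, from a wedge to $F_R$. Let $S_0$ and $S_1$ be the wedges of the spheres of the first and second kind that have dimension at most $m$. Then $\alpha$ comes from a class $\alpha_0\in\pi_m(S_0\vee S_1)$.

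Form $\overline S_0$ from $S_0$ by identifying spheres whose vertices are connected in $\Lambda_\infty$. By the hypothesis and Lemma 4.4(2), identified spheres are homotopic in $F_{R'}$. The map from $S_0\vee S_1$ to $F_\infty$ therefore factors, up to homotopy, as
$$S_0\vee S_1\longrightarrow\overline S_0\vee S_1\longrightarrow F_{R'}\longrightarrow F_\infty.$$

The spheres of $\overline S_0$ give distinct basis elements of $\mathbb Z[\pi_0\Lambda_\infty]$. By Lemma 4.4(3), those of $S_1$ project to part of a basis of $\mathcal N_\infty$. Together they thus give part of a homogeneous basis of $\widetilde H_*(F_\infty)$. Represent the rest of that basis by spheres, using Lemma 4.4(1). This extends $\overline S_0\vee S_1\to F_\infty$ to a weak equivalence from a larger wedge, so the map is injective on homotopy groups.

It follows that $\alpha_0$ vanishes in $\overline S_0\vee S_1$, and hence $\alpha$ vanishes in $F_{R'}$. ∎

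**Proposition 4.6.** *Let $X=X(G,H,t)$, and let $\mathrm{WP}(G)$ be the word problem of $G$. Uniformly in $m\ge2$,*
$$\mathrm{Mem}(H_{m-2})\ \le_T\ \mathrm{Null}_m(X)\ \le_T\ \mathrm{WP}(G)\oplus\mathrm{Mem}(H_0)\oplus\dots\oplus\mathrm{Mem}(H_{m-2}).$$

*Proof.* Put $l=m-2$. Given a word for $g\in G$, we can compute a simplicial representative of $\pm a^l(g\cdot x-x)\in\pi_mX$, since sums, Whitehead products and the action of loops have explicit piecewise linear descriptions. The image of this class in $Z$ is $\pm(v(l,0,x_g)-v(l,0,x_1))$. By Lemma 4.4(2) and (3), that image vanishes exactly when the two vertices are connected in $\Lambda_\infty$. By equation (5), this means $g\in H_l$. Since $\pi_mX\to\pi_mZ$ is injective, we obtain the first reduction.

For the second reduction, take a simplicial $m$-sphere in $X$ and proceed as follows.

1. Using $\mathrm{WP}(G)$, lift the sphere to $\widetilde X$ and find $R$ such that its image in $Z$ lies in $Z_R$.
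2. The graph $\Lambda_R$ has finitely many vertices of level at most $m-2$. Using equation (5) and the membership oracles, determine which pairs of them are connected in $\Lambda_\infty$.
3. Increase $R'\ge R$ until all these pairs are connected in $\Lambda_{R'}$. Each test concerns a finite graph computable from $\mathrm{WP}(G)$. The search ends because $\Lambda_\infty$ is the union of the $\Lambda_{R'}$.
4. Using $\mathrm{WP}(G)$, construct a finite simplicial model of $Z_{R'}$ and of the sphere in it, by coning off the relevant finite part of the Cayley graph in place of collapsing it. Apply (C).

By Lemma 4.5, the sphere is null-homotopic in $Z_{R'}$ exactly when it is null-homotopic in $Z$. By equation (3), this is equivalent to being null-homotopic in $X$. ∎

### 4.4. The possible sequences of degrees

**Theorem 4.7.** *Let $(A_n)_{n\ge2}$ be a uniformly r.e. sequence of subsets of $\mathbb N$. There is a cartesian context $\Gamma$, with cells of dimension at most four, such that in each of the four contortion theories*
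$$\mathrm{Kan}_n(\Gamma)\equiv_T A_2\oplus\dots\oplus A_n\qquad\text{uniformly in }n\ge2. \tag{6}$$
*If $A_2$ is decidable, $\pi_1|\Gamma|$ can be taken to be one fixed group with solvable word problem, independent of the sequence.*

*Conversely, every context in any of the four theories satisfies (6) for some uniformly r.e. sequence.*

*Proof.* Apply Proposition 4.1 to $W=\{(c,m):m\in A_{c+3}\}$, obtaining $H\le G_1$ and $t\in G_1$. By (A), choose a finitely presented group $G_2$ with $\mathrm{WP}(G_2)\equiv_TA_2$, taking $G_2$ trivial if $A_2$ is decidable. Put $G=G_1\times G_2$, with $H$ and $t$ in the first factor.

Then $\mathrm{WP}(G)\equiv_TA_2$. An element $(g_1,g_2)$ lies in $H_l$ exactly when $g_1\in H_l$ and $g_2=1$. So in $G$ we have $\mathrm{Mem}(H_l)\equiv_TA_2\oplus\dots\oplus A_{l+3}$, uniformly in $l$.

Let $X=X(G,H,t)$, and let $\Gamma$ be the context obtained from $X$ by Lemma 3.7. Propositions 3.6 and 4.6 give uniform equivalences
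$$\mathrm{Kan}_n(\Gamma)\equiv_T\bigoplus_{m=1}^{n-1}\mathrm{Null}_m(X)\equiv_T\mathrm{WP}(G)\oplus\bigoplus_{l=0}^{n-3}\mathrm{Mem}(H_l)\equiv_TA_2\oplus\dots\oplus A_n.$$

For the converse, let $A_n$ be the set of codes of solvable instances of $\mathrm{Kan}_n(\Gamma)$. Enumerating derivations shows that this sequence is uniformly r.e. Adding an unused variable to a goal does not affect its solvability, because a solution can be weakened in one direction and restricted to an endpoint in the other. Hence (6) holds. ∎

**Corollary 4.8.** *In every contortion theory, each of the following holds for some cartesian context with cells of dimension at most four.*

1. *For a given $N\ge2$ and r.e. degree $\mathbf d$, the problem $\mathrm{Kan}_n(\Gamma)$ is decidable for $n<N$ and has degree $\mathbf d$ for $n\ge N$.*
2. *Every $\mathrm{Kan}_n(\Gamma)$ is decidable, but $\mathrm{Kan}(\Gamma)$ is Turing equivalent to the halting problem.*
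3. *For all $n\ge2$, $\mathrm{Kan}_n(\Gamma)<_T\mathrm{Kan}_{n+1}(\Gamma)$.*

*Proof.* For (1), take $A_N$ of degree $\mathbf d$ and the other sets empty. For (2), let $A_{n+2}=\{0\}$ if the $n$-th Turing machine halts, and let it be empty otherwise. Each set is finite, while uniformity in (6) gives $\mathrm{Kan}(\Gamma)\equiv_T\{(n,m):m\in A_n\}$. For (3), take a uniformly r.e. sequence in which no set is computable from the others [Sac63]. ∎

**Remark 4.9.** Contexts whose cells have dimension at most two, such as those in the reduction of [DCM26], have the same degree in every dimension $n\ge2$. Here $|\Gamma|$ is equivalent to a finite 2-complex. For each component, collapsing the 1-skeleton of the universal cover gives a wedge of 2-spheres, and the collapse is injective on homotopy groups as in equation (3). With an oracle for the word problem, we can lift a given sphere and find a finite subwedge containing its image. This subwedge is a retract, so (C) decides whether the sphere is null-homotopic. By Proposition 3.6, $\mathrm{Kan}(\Gamma)\equiv_T\mathrm{Kan}_2(\Gamma)$.

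## 5. Future and related work

Theorem 4.7 and Remark 4.9 leave open which sequences of degrees arise from contexts of dimension three. One could also ask for a classification under many-one reducibility, or for a completeness theorem covering transport and several types, which lie outside the language considered here.

The closest earlier result is the undecidability theorem of Doré, Cavallo and Mörtberg [DCM26]. Their proof shows that two words in a suitable presentation are equal exactly when the associated square can be filled, and Theorem 3.4 extends this correspondence to all contexts and boundaries. Theorem 4.7 is a higher-dimensional counterpart of the theorem of Fridman, Clapham and Boone, which we use to prescribe the degree in dimension two. Anick [Ani89] encoded graded algebraic problems in simply connected four-dimensional complexes, using Whitehead products as attaching maps. Our last 4-cell follows that idea and adds a translation by the fundamental group. Čadek et al. [ČKMVW14] proved extension problems undecidable for simply connected targets, but their domains are general complexes. For a single cube and a simply connected context, Proposition 3.6 and Brown's algorithm give decidability.

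Treating homogeneous composition as a free constructor, as in Lemma 3.2, is familiar from the semantics of higher inductive types [CHM18]. Awodey et al. [ACCRS24] obtain a model of cubical type theory presenting spaces by strengthening the filling operation. Our completeness theorem uses only the filling operation of [DCM26], but concerns a much smaller language. Cavallo and Sattler [CS26] prove that reversals are conservative over opaque cubical type theories with self-dual interval theories; Corollary 3.5 also removes connections, though only for boundary problems. Finally, D'Angelo et al. [DCSK26] prove completeness and decidability for *strict equality* between composites of higher cells. That problem compares two given cells, whereas Kan solving asks whether a cell exists.

## References

[ACCRS24] S. Awodey, E. Cavallo, T. Coquand, E. Riehl and C. Sattler. The equivariant model structure on cartesian cubical sets. arXiv:2406.18497, 2024.

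[AFH18] C. Angiuli, K.-B. Hou (Favonia) and R. Harper. Cartesian cubical computational type theory: constructive reasoning with paths and equalities. *CSL*, 2018.

[AH56] J. F. Adams and P. J. Hilton. On the chain algebra of a loop space. *Comment. Math. Helv.* 30, 1956.

[Ani89] D. J. Anick. The computation of rational homotopy groups is #P-hard. In *Computers in Geometry and Topology*, Lecture Notes Pure Appl. Math. 114, 1989.

[Boo66] W. W. Boone. Word problems and recursively enumerable degrees of unsolvability. A sequel on finitely presented groups. *Ann. of Math.* 84, 1966.

[BORS02] J.-C. Birget, A. Yu. Ol'shanskii, E. Rips and M. V. Sapir. Isoperimetric functions of groups and computational complexity of the word problem. *Ann. of Math.* 156, 2002.

[BR13] J. E. Bergner and C. Rezk. Reedy categories and the Θ-construction. *Math. Z.* 274, 2013.

[Bro57] E. H. Brown. Finite computability of Postnikov complexes. *Ann. of Math.* 65, 1957.

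[CCHM18] C. Cohen, T. Coquand, S. Huber and A. Mörtberg. Cubical type theory: a constructive interpretation of the univalence axiom. *TYPES 2015*, 2018.

[CHM18] T. Coquand, S. Huber and A. Mörtberg. On higher inductive types in cubical type theory. *LICS*, 2018.

[Cis06] D.-C. Cisinski. *Les préfaisceaux comme modèles des types d'homotopie*. Astérisque 308, 2006.

[ČKMVW14] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner. Extendability of continuous maps is undecidable. *Discrete Comput. Geom.* 51, 2014.

[CS26] E. Cavallo and C. Sattler. Eliminating reversals from cubical type theories. arXiv:2605.15080, 2026.

[DCM26] M. Doré, E. Cavallo and A. Mörtberg. Automating boundary filling in cubical type theories. *Log. Methods Comput. Sci.* 22(2):28, 2026.

[DCSK26] K. D'Angelo, L. Cohen, L. Serafin and D. Kozen. Strict equality in higher identity types: axioms, completeness, decidability. arXiv:2610.28906, 2026.

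[Fri62] A. A. Fridman. Degrees of unsolvability of the problem of identity in finitely presented groups. *Dokl. Akad. Nauk SSSR* 147, 1962.

[Cla64] C. R. J. Clapham. Finitely presented groups with word problems of arbitrary degrees of insolubility. *Proc. London Math. Soc.* 14, 1964.

[Hal54] P. Hall. Finiteness conditions for soluble groups. *Proc. London Math. Soc.* 4, 1954.

[Hat02] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[Jar06] J. F. Jardine. Categorical homotopy theory. *Homology Homotopy Appl.* 8, 2006.

[Mat76] M. Mather. Pull-backs in homotopy theory. *Canad. J. Math.* 28, 1976.

[Sac63] G. E. Sacks. *Degrees of Unsolvability*. Princeton University Press, 1963.

[Whi78] G. W. Whitehead. *Elements of Homotopy Theory*. Springer, 1978.
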